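# The number of distances that make a leaderless affine formation move rigidly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified Laplacian weights set an affine formation in motion without leaders, but the agents reproduce the designed motion only up to an unknown affine map. This paper determines how much Euclidean information removes that ambiguity. In $\mathbb R^m$, no time-invariant, locally Lipschitz law with scalar weights stabilizes the shape up to isometries with fewer than $\lceil m/2\rceil$ scalar metric measurements, of whatever kind. This holds even if the law is centralized and knows all affine invariants. The bound is attained on generic universally rigid frameworks for every rigid motion with a nonresonant angular velocity, which in 2D and 3D just means nonzero. One agent adds to its weights a small bounded function of its distances to $\lceil m/2\rceil$ neighbors, and the others keep their constant weights. For a large enough Laplacian gain, almost every solution converges exponentially to an isometric copy of the designed motion. Thus a generic spinning formation needs one distance in 2D and two in 3D, whereas a static one needs at least three and six.

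## I. Introduction

In affine formation control, each agent moves along a weighted sum of relative positions [1], [2]. Since the weights are scalars, an agent may sense and act in a private frame whose axes are neither orthogonal nor correctly scaled. The price is that the shape is obtained only up to an affine map. Garcia de Marina, Jimenez Castellanos and Yao [3] showed that modifying the weights produces collective motions without leaders. These motions inherit the ambiguity: a designed rotation becomes an elliptic orbit whose size and eccentricity depend on the initial condition.

This paper asks how many metric measurements, such as distances or angles, turn the motions of [3] into rigid ones. The unknown metric has $m(m+1)/2$ entries, and an affine formation is known to become rigid when that many suitable distances are held [1]. We show that the motion itself supplies most of this information, because a spinning edge probes many directions. For a generic shape and a nonresonant spin, a single agent with $\lceil m/2\rceil$ distances and a small gain achieves almost global convergence, without memory or communication (Theorem 2). No time-invariant, locally Lipschitz law with scalar weights works with fewer measurements, even locally (Theorem 1). We also find the exact number of distances for every other rigid motion of a generic shape, provided that the team is large enough and the distances may be shared (Theorem 3).

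Earlier ways of fixing the shape use more Euclidean information. The leader-follower strategy of [2] steers $m+1$ leaders. Distance-based maneuvering [4] regulates $2n-3$ distances among $n$ agents in 2D and $3n-6$ in 3D, and converges locally. Complex weights [5] give similar copies of a planar shape, but every agent must be able to rotate a vector by a prescribed angle. The recent law in [6] stabilizes a static planar shape almost globally on any connected graph, a weaker graph condition than ours. It uses $n-1$ Euclidean displacements, communication and a common handedness.

The passage from affine to Euclidean shape resembles the metric upgrade in computer vision [7]. Our lower bound follows the degree argument behind Brockett's condition [8], [9]. Our stability proof evaluates Stein's loss [10] over time windows, in the manner of [11].

The rest of the paper is organized as follows. Sections II and III fix the notation, review the linear law, and define what we count as a measurement. Section IV proves the lower bounds. Sections V and VI introduce the new weights and design their parameters. Section VII contains the stability analysis, Section VIII an example, and Section IX the conclusions.

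## II. Preliminaries

### A. Notation and graph theory

There are $n\ge m+2$ agents in $\mathbb R^m$, $m\ge2$. We write $\mathbf 1$ for the all-one vector and $\mathbf e_i$ for the coordinate vectors of $\mathbb R^n$. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\|A\|^2=\langle A,A\rangle$. The real symmetric $m\times m$ matrices form the space $\mathrm{Sym}$.

The agents are the nodes of an undirected graph $\mathcal G$. A *Laplacian* of $\mathcal G$ is a real $n\times n$ matrix with zero row sums whose off-diagonal entries vanish outside the edges. It need not be symmetric.

### B. Reference shape and desired motion

The *configuration* $P\in\mathbb R^{n\times m}$ has the positions $p_i^T$ as rows. The *reference shape* $X$ has rows $p_i^{*T}$ and is centered, i.e., $X^T\mathbf 1=0$. Throughout, we work in the setting of [3].

**Assumption 1.** Any $m+1$ of the points $p_i^*$ are affinely independent, and $\mathcal G$ has a symmetric Laplacian $L\succeq0$ with $\operatorname{Ker}L=\operatorname{Im}[X\ \mathbf 1]$.

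Generic universally rigid frameworks satisfy this assumption [12]. In our statements, *generic* means outside a proper algebraic set of shapes, which may depend on the angular velocity and on the measured edges.

No row of $L$ is zero, because $\mathbf e_i\in\operatorname{Ker}L$ would put $n-1$ points on a hyperplane. Each row is therefore an affine dependency among at least $m+2$ points, so every agent has at least $m+1$ neighbors. Consequently, for every agent $i$ and every $a\in\mathbb R^m$ there is a vector $\mu_i(a)\in\mathbb R^n$, supported on $i$ and its neighbors, with

$$\mu_i(a)^T\mathbf 1=0,\qquad \mu_i(a)^TX=a^T. \tag{1}$$

Moreover, $\mathcal G$ is connected. Indeed, the indicator of a component lies in $\operatorname{Ker}L$, so it is an affine function equal to one at $m+1$ independent points.

Fix a skew-symmetric *angular velocity* $W\in\mathbb R^{m\times m}$ and a vector $v\in\mathbb R^m$.

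**Definition 1.** The *desired motion* $P^*(t)$ solves $\dot P^*=P^*W^T+\mathbf 1v^T$, $P^*(0)=X$. Its *isometric copies* are the motions $P^*(t)U+\mathbf 1b^T$ with $U$ orthogonal and $b\in\mathbb R^m$.

For $\Delta\in\mathrm{Sym}$ we write $\Delta_t:=e^{tW^T}\Delta e^{tW}$. We also define

$$\nu(W):=\dim\{\Delta\in\mathrm{Sym}:W\Delta=\Delta W\}.$$

Thus $\nu(0)=m(m+1)/2$, while $\nu(W)=\lceil m/2\rceil$ if $W$ has distinct eigenvalues.

## III. Agent dynamics and the affine ambiguity

The agents are single integrators. The closed loop of [3] is

$$\dot P=FP,\qquad F:=-hL+F_0, \tag{2}$$

where the motion parameters form a Laplacian $F_0$ with $F_0X=XW^T+\mathbf 1v^T$. Such an $F_0$ exists by (1).

Let $\lambda_+$ be the least positive eigenvalue of $L$. We always take $h>h_0:=\|F_0\|/\lambda_+$. Let the columns of $Z_0$ be an orthonormal basis of $\operatorname{Im}L$, and put $H:=Z_0^TFZ_0$. Then

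$$H+H^T\preceq-2\lambda I,\qquad \lambda:=(h-h_0)\lambda_+>0.$$

The subspace $\operatorname{Ker}L$ is invariant under $F$, with spectrum on the imaginary axis, and $F$ acts on the quotient as $H$. Hence the stable subspace of $F$ has a basis $Z$ with $Z_0^TZ=I$ and $FZ=ZH$. Every configuration splits uniquely as

$$P=XA+ZE+\mathbf 1b^T. \tag{3}$$

Here $A=Y^TP$, where $Y^T$ consists of the first $m$ rows of $[X\ Z\ \mathbf 1]^{-1}$. In these coordinates, (2) reads $\dot A=W^TA$, $\dot E=HE$, $\dot b=A^Tv$. So $E\to0$, which is the result of [3], but the singular values of $A$ never change.

For invertible $A$, define

$$S:=AA^T,\qquad \Xi:=EA^{-1}.$$

The matrix $\Xi$ identifies $P$ up to invertible affine maps, and the pair $(S,\Xi)$ identifies $P$ up to isometries. The reference shape is $(I,0)$.

Consider any motion $\dot P=\Phi P$ with $\Phi\mathbf 1=0$. Let $\hat\Phi_{ij}$, $i,j\in\{1,2\}$, be the blocks by which $\Phi$ acts on $(A,E)$, and let $G:=\hat\Phi_{11}+\hat\Phi_{12}\Xi$. Then $\dot A=GA$ and

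$$\dot S=GS+SG^T,\qquad \dot\Xi=\hat\Phi_{21}+\hat\Phi_{22}\Xi-\Xi G. \tag{4}$$

**Definition 2.** A *law with $k$ metric measurements* has, near the reference shape, the form

$$\dot P=\Phi(\Xi,\eta,\sigma)P,\qquad \dot\eta=f(\Xi,\eta,\sigma),\qquad \sigma=\sigma(S,\Xi)\in\mathbb R^k.$$

Here $\Phi\mathbf 1=0$, $\eta$ is an optional finite-dimensional internal state, and $\Phi,f,\sigma$ are locally Lipschitz. The law *stabilizes the shape* if some point $(S,\Xi,\eta)=(I,0,\eta^*)$ is a locally asymptotically stable equilibrium.

This class ignores the graph and gives all affine invariants for free. It contains every locally Lipschitz feedback $\dot P=u(P,\eta,\sigma)$ that commutes with affine changes of frame when $\eta$ and $\sigma$ are held fixed, since such a feedback equals $u(X+Z\Xi,\eta,\sigma)Y^TP$. The measurements may be distances, angles, volumes, or aggregate errors such as $\|S-I\|^2$.

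## IV. Necessary metric measurements

We use the following fact [8, Theorem 52.1]. A locally asymptotically stable equilibrium of a locally Lipschitz vector field on $\mathbb R^d$ has index $(-1)^d$. In particular, every continuous field that is uniformly close enough to it on a small ball around the equilibrium has a zero in that ball.

**Theorem 1.** *Suppose that a law with $k$ metric measurements stabilizes the shape.*

*(i) Then $k\ge\lceil m/2\rceil$.*

*(ii) If the measurements are distances between fixed pairs of agents and $(P^*(t),\eta^*)$ is a solution, then $k\ge\nu(W)$.*

*Proof.* Collect $(\Xi,\eta)$ in $x\in\mathbb R^q$, with equilibrium value $x^*$. By (4), the closed loop is

$$\dot S=G(x,\sigma)S+SG(x,\sigma)^T,\qquad \dot x=g(x,\sigma),$$

with $G$ and $g$ locally Lipschitz.

(i) Replace $(G,g)$ by $(G-D,\,g-d)$ for small constants $D\in\mathbb R^{m\times m}$ and $d\in\mathbb R^q$. The perturbed field has a zero with $S\succ0$. At this zero, $K:=G-D$ satisfies $KS+SK^T=0$, so $S^{-1/2}KS^{1/2}$ is skew-symmetric. Let $\mathcal K$ be the set of real matrices similar to a skew-symmetric one. We have shown that the image of

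$$(x,\sigma,K)\mapsto\big(G(x,\sigma)-K,\ g(x,\sigma)\big),\qquad K\in\mathcal K, \tag{5}$$

contains a neighborhood of zero in $\mathbb R^{m^2+q}$. In (5) we regard $\sigma$ as a free variable.

Every $K\in\mathcal K$ has the form $M\Omega M^{-1}$, where $\Omega$ is block diagonal with $\lfloor m/2\rfloor$ skew-symmetric $2\times2$ blocks, followed by a zero if $m$ is odd. Let $\mathcal Z\subset GL(m)$ be the closed subgroup of block diagonal matrices whose blocks are planar rotation-scalings, followed by a nonzero scalar if $m$ is odd. It has dimension $m$ and commutes with every such $\Omega$. Hence $\mathcal K$ is a smooth image of $(GL(m)/\mathcal Z)\times\mathbb R^{\lfloor m/2\rfloor}$, a manifold of dimension $m^2-\lceil m/2\rceil$.

Locally Lipschitz maps do not increase Hausdorff dimension. Applied to (5), this gives $q+k+m^2-\lceil m/2\rceil\ge m^2+q$.

(ii) At the equilibrium we have $G=W^T$ and $g=0$. Let $z_1,\dots,z_k$ be the reference relative positions of the measured pairs. When $\Xi=0$, their squared distances are $z_r^TSz_r$. If $k<\nu(W)$, some nonzero $\Delta\in\mathrm{Sym}$ commutes with $W$ and satisfies $z_r^T\Delta z_r=0$ for all $r$. The points $(I+\epsilon\Delta,x^*)$ then give the same measurements as $(I,x^*)$ and are equilibria too. This contradicts asymptotic stability. ∎

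## V. Distance-dependent Laplacian matrix

Select $k$ edges. Let $z_r\in\mathbb R^m$ be their reference relative positions and $\ell_r$ their current squared lengths. Put $\ell_r^*:=\|z_r\|^2$, $s:=\sum_r\ell_r$ and $s^*:=\sum_r\ell_r^*$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

Given Laplacians $N_1,\dots,N_k,N_\infty$ and constants $\gamma>0$ and $\rho>\max\{1,s^*\}$, we propose the law

$$\dot P=\big(F-\gamma N(\ell)\big)P, \tag{6}$$

where

$$N(\ell):=\big(1-\psi(s/\rho^4)\big)\sum_{r=1}^k(\ell_r-\ell_r^*)N_r+\rho^5\psi(s/\rho^3)N_\infty. \tag{7}$$

Near the reference shape, the correction is linear in the squared-length errors. The last term shrinks very large formations. On $[0,\infty)^k$, the function $N$ is smooth, bounded and Lipschitz. It vanishes at $\ell^*$ and equals $\rho^5N_\infty$ for $s\ge2\rho^4$.

Write $C_r:=Y^TN_rX$, $C_\infty:=Y^TN_\infty X$ and $C(\ell):=Y^TN(\ell)X$. We will design the Laplacians to meet two conditions.

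**(C1)** The quadratic form $Q:=\lim_{T\to\infty}Q_T$ is positive definite on $\mathrm{Sym}$, where
$$Q_T(\Delta):=\frac1T\int_0^T\sum_{r=1}^k(z_r^T\Delta_tz_r)\,\langle C_r,\Delta_t\rangle\,dt.$$

**(C2)** $C_\infty$ is symmetric and positive semi-definite, and $t\mapsto\langle C_\infty,S_t\rangle$ is not identically zero for any nonzero $S\succeq0$.

The limit in (C1) exists because the integrand is a trigonometric polynomial. Under (C1), we fix $T$ such that $Q_T$ is positive definite. With $\ell[S]:=(z_r^TSz_r)_{r=1}^k$, define the averaged dissipation

$$J(S):=\frac1T\int_0^T\big\langle C(\ell[S_t]),\,S_t-I\big\rangle\,dt.$$

**Lemma 1.** *Assume (C1) and (C2).*

*(i) For every $\delta>0$ there is $\theta>0$ such that, for each $S\succeq0$,*
$$\min\Big\{\sum_rz_r^TS_tz_r,\ \langle C_\infty,S_t\rangle\Big\}\ge\theta\operatorname{tr}S$$
*for all $t\in[0,T]$ outside a set of measure at most $\delta T$.*

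*(ii) If $\rho$ is large enough, then on each bounded set of matrices $S\succeq0$ we have $J(S)\ge c\|S-I\|^2$ for some $c>0$.*

*Proof.* (i) We may take $\operatorname{tr}S=1$. Both functions in the minimum are nonnegative and analytic in $t$. The first is not identically zero, since otherwise $Q(S)=0$. Neither is the second, by (C2). The minimum thus has finitely many zeros in $[0,T]$, and it is at least some $2\theta>0$ outside a set of measure $\delta T$. This $\theta$ works in a neighborhood of $S$, and compactness gives a uniform choice.

(ii) Let $\tau:=\operatorname{tr}S$ and $\bar s:=\max_{t\in[0,T]}\sum_rz_r^TS_tz_r$, so that $\tau\ge\bar s/s^*$. Note that $S_t-I=(S-I)_t$. We distinguish three cases, with constants independent of $\rho$ and $S$.

If $\bar s\le\rho^3$, then $J(S)=Q_T(S-I)$. This case covers a neighborhood of $I$.

If $\rho^3<\bar s\le\rho^4$, the first term of (7) is not cut off, and $\tau>\rho^3/s^*$. For some $c'>0$ and large $\rho$,
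$$J(S)\ge Q_T(S-I)-\rho^5\operatorname{tr}C_\infty\ge c'\rho^6-\rho^5\operatorname{tr}C_\infty>0.$$

If $\bar s>\rho^4$, take $\theta$ from (i) with $\delta=1/2$. For large $\rho$ we have $\theta\tau\ge2\rho^3$. On at least half of $[0,T]$, therefore, $\psi(s/\rho^3)=1$ and $\langle C_\infty,S_t\rangle\ge\theta\tau$. The first term of (7) always has norm $O(\rho^4)$. Hence, for large $\rho$,
$$J(S)\ge\rho^5\big(\theta\tau/2-\operatorname{tr}C_\infty\big)-O(\rho^4\tau)>0.$$

So $J$ is a positive definite quadratic form in $S-I$ near $I$, and it is positive at every other $S\succeq0$. Continuity and compactness finish the proof. ∎

## VI. Rigid maneuvering with one agent

### A. Parameters design

Let $k=\lceil m/2\rceil$. Choose any agent and any $k$ of its neighbors, and label them $1$ and $2,\dots,k+1$. Set $z_r:=p_1^*-p_{r+1}^*$ and $y:=Y^T\mathbf e_1$. For vectors $a_r\in\mathbb R^m$ to be designed, take

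$$N_r:=\mathbf e_1\mu_1(a_r)^T,\qquad N_\infty:=\mathbf e_1\mu_1(y)^T. \tag{8}$$

Only agent 1 changes its weights, and it uses only its own distances. We have $C_r=ya_r^T$ and $C_\infty=yy^T$.

**Definition 3.** $W$ is *nonresonant* if its eigenvalues $\mathrm i\omega_j$ are distinct and each nonzero sum $\omega_j+\omega_l$ determines the unordered pair $\{j,l\}$, where $j=l$ is allowed.

Almost every $W$ is nonresonant. The next lemma rests on the fact that the $km$ entries of the $a_r$ are exactly as many as the coefficients that we need to assign.

**Lemma 2.** *Let $W$ be nonresonant. There is a nonzero polynomial $\pi(y,z_1,\dots,z_k)$ such that, whenever $\pi\neq0$, some choice of $a_1,\dots,a_k$ in (8) satisfies (C1) and (C2).*

*Proof.* Take an orthonormal complex eigenbasis $Wu_j=\mathrm i\omega_ju_j$ with $u_{-j}=\bar u_j$. The index $j$ runs over $\pm1,\dots,\pm\lfloor m/2\rfloor$, together with $0$ if $m$ is odd. Exactly $k$ indices are nonnegative. Write a real vector as $x=\sum_jx^ju_j$, so that $x^{-j}=\overline{x^j}$. With $\Delta_{jl}:=u_j^T\Delta u_l$, we have

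$$x^T\Delta_tw=\sum_{j,l}x^jw^l\Delta_{jl}\,e^{\mathrm i(\omega_j+\omega_l)t}. \tag{9}$$

Let $n_{jl}:=2$ for $j\ne l$ and $n_{jj}:=1$, and put $d_j:=n_{j,-j}\Delta_{j,-j}\in\mathbb R$. Nonresonance and Parseval's identity give

$$Q(\Delta)=\sum_{j,l\ge0}\Gamma_{jl}d_jd_l+\frac12\sum_{\{j,l\}:\,j+l\neq0}n_{jl}^2\,q_{jl}\,|\Delta_{jl}|^2,$$

where

$$\Gamma_{jl}:=\sum_r\operatorname{Re}\big(a_r^j\overline{y^j}\big)\,|z_r^l|^2,\qquad q_{jl}:=\operatorname{Re}\sum_r\big(a_r^jy^l+a_r^ly^j\big)\overline{z_r^jz_r^l}. \tag{10}$$

Since $q_{-j,-l}=q_{jl}$, the number of coefficients in (10) is
$$k^2+\tfrac12\big(\tfrac12m(m+1)-k\big)=km,$$
both for $m=2k$ and for $m=2k-1$. Thus $(a_r)\mapsto(\Gamma,q)$ is a square real linear map. Let $\pi$ be its determinant.

If $\pi\ne0$, we can solve
$$\Gamma=I,\qquad q_{jl}=1\quad(j+l\ne0), \tag{11}$$
which gives (C1). Moreover, $\Gamma=I$ forces every $y^j$ to be nonzero. By (9), the mean of $y^TS_ty$ is $\sum_j|y^j|^2\,\bar u_j^TSu_j$. This is positive for nonzero $S\succeq0$, which gives (C2).

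It remains to find one point where $\pi\neq0$. Relabel the edges so that $r$ runs over the nonnegative indices, and take $y^j=1$ for all $j$. For $j\ge1$ and a small $\epsilon>0$, take

$$z_r^j=\begin{cases}\mathrm i\epsilon,&r<j,\\ 1+\mathrm i,&r=j,\\ \epsilon,&r>j.\end{cases}$$

If $m$ is odd, take also $z_0^0=1$ and $z_r^0=0$ for $r\ge1$.

Suppose that $\Gamma=0$ and $q=0$. The $k\times k$ matrix $(|z_r^l|^2)$ is invertible, so $a_r^j=\mathrm i\beta_r^j$ with real numbers $\beta_r^{-j}=-\beta_r^j$. Then
$$q_{jl}=\sum_r(\beta_r^j+\beta_r^l)\operatorname{Im}(z_r^jz_r^l).$$
For $j\ge1$ we get $q_{jj}=4\beta_j^j$ and, if $m$ is odd, $q_{j0}=\epsilon\beta_0^j$. These entries of $\beta$ therefore vanish. For $1\le j<l$ we get
$$q_{jl}=\epsilon(\beta_j^l+\beta_l^j)+O(\epsilon^2\|\beta\|),\qquad q_{j,-l}=\epsilon(\beta_j^l-\beta_l^j)+O(\epsilon^2\|\beta\|).$$
Hence $\|\beta\|=O(\epsilon\|\beta\|)$, and $\beta=0$ for small $\epsilon$. The map is injective at this point. ∎

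The vector $y$ is not free, since it depends on the shape and on $h$. We must check that it avoids the zero set of $\pi$.

**Lemma 3.** *For generic $X$, we have $\pi(y,z_1,\dots,z_k)\neq0$ for all but finitely many $h>h_0$.*

*Proof.* Write $Y^T=X^++\Theta Z_0^T$, where $X^+:=(X^TX)^{-1}X^T$. Multiplying $Y^TF=W^TY^T$ on the right by $Z_0$ gives
$$W^T\Theta-\Theta H=X^+F_0Z_0.$$
This equation has a unique solution, which is rational in $h$. Its inner product with $\Theta$ yields $\lambda\|\Theta\|\le\|X^+F_0\|$. Therefore $y$ is rational in $h$ and tends to $X^+\mathbf e_1$ as $h\to\infty$. It suffices to show that $\pi(X^+\mathbf e_1,z_1,\dots,z_k)$ is a nonzero rational function of the centered matrix $X$.

Suppose that it vanishes identically. Let $D\in\mathbb R^{m\times n}$ have rows $(\mathbf e_1-\mathbf e_{j+1})^T$, $j=1,\dots,m$. Let $\Pi=XX^+$ be the orthogonal projector onto $\mathcal U:=\operatorname{Im}X$. The first $k$ rows of $DX$ are the $z_r^T$, and $(DX)X^+\mathbf e_1=D\Pi\mathbf e_1$.

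If $DX$ is invertible, changing the basis $X$ of $\mathcal U$ turns $DX$ into any invertible matrix $K$ and leaves $\Pi$ unchanged. Denoting the rows of $K$ by $K_r^T$, we obtain
$$\pi(K^{-1}D\Pi\mathbf e_1,K_1,\dots,K_k)=0.$$
This holds for a dense set of $m$-dimensional subspaces $\mathcal U\subset\mathbf 1^\perp$, and by continuity for all of them.

Since $1\le m\le n-2$, the vector $\Pi\mathbf e_1$ ranges over the whole sphere $\{w\in\mathbf 1^\perp:w^T(w-\mathbf e_1)=0\}$. The map $D:\mathbf 1^\perp\to\mathbb R^m$ is onto and has a nontrivial kernel. So the image of this sphere equals the image of the ball that it bounds, and has interior points. Hence $\pi\equiv0$, a contradiction. ∎

### B. Design in 2D and 3D

For $m\in\{2,3\}$, every $W\ne0$ is nonresonant. In 3D, agent 1 measures two distances, and (11) is a $6\times6$ linear system.

In 2D, agent 1 measures one distance. If $y^Tz_1\neq0$, the choice $a_1=\operatorname{sign}(y^Tz_1)z_1$ makes both $\Gamma_{11}$ and $q_{11}$ positive. Near the reference shape, the added input can then be taken to be the one-sided spring
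$$-\gamma\operatorname{sign}(y^Tz_1)\,\big(\|p_1-p_2\|^2-\ell_1^*\big)(p_1-p_2).$$

## VII. Stability analysis

We first separate the slow directions from the fast ones by a standard cone argument.

**Lemma 4.** *Let $\alpha(t),\beta(t)$, $t\ge0$, be $C^1$ vectors or matrices. Suppose that $\|\dot\alpha-W^T\alpha\|$ and $\|\dot\beta-H\beta\|$ are both at most $\epsilon(\|\alpha\|+\|\beta\|)$, where $\epsilon\le\lambda/8$.*

*(i) If $\|\beta\|<\|\alpha\|$ at time $t_0$, then this inequality persists, and for $t\ge t_0$,*
$$\|\alpha(t)\|\ge e^{-2\epsilon(t-t_0)}\|\alpha(t_0)\|,\qquad \frac{\|\beta(t)\|}{\|\alpha(t)\|}\le e^{-\lambda(t-t_0)}+\frac{4\epsilon}{\lambda}.$$

*(ii) If there is no such $t_0$, then $\|\alpha(t)\|\le\|\beta(t)\|\le e^{-\lambda t/2}\|\beta(0)\|$.*

*Proof.* While $\varrho:=\|\beta\|/\|\alpha\|\le1$, we have $\frac{d}{dt}\|\alpha\|\ge-2\epsilon\|\alpha\|$. The upper right derivative of $\varrho$ is then at most $-\lambda\varrho+\epsilon(1+\varrho)^2\le-\lambda\varrho+4\epsilon$. This gives (i). In case (ii), the upper right derivative of $\|\beta\|$ is at most $(2\epsilon-\lambda)\|\beta\|$. ∎

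**Proposition 1.** *Assume (C1) and (C2), and fix $\rho$ as in Lemma 1. For all sufficiently small $\gamma>0$, the equilibrium $(S,\Xi)=(I,0)$ of (6) is locally exponentially stable. Moreover, for Lebesgue almost every $P(0)$, the solution converges exponentially to an isometric copy of the desired motion.*

*Proof.* Stack $A$ over $E$ in a matrix $R$. Then

$$\dot R=\big(\operatorname{diag}(W^T,H)-\gamma\hat N(\ell)\big)R,\qquad \ell_r=\|A^Tz_r+E^T\zeta_r\|^2, \tag{12}$$

where the $\zeta_r$ are constant vectors and $\hat N_{11}=C$. Since $\hat N$ is smooth and bounded, (12) defines a complete smooth flow. Lemma 4 applies, with $\epsilon=O(\gamma)$, to $(A,E)$ and to $(Ax,Ex)$ for every $x\in\mathbb R^m$. In Steps 1–3, all constants, including those in $O(\cdot)$, are independent of $\gamma$, of the solution, and of time.

*Step 1: all solutions eventually stay in a ball independent of $\gamma$.* By Lemma 4, either $R\to0$ or eventually $\|E\|=O(\gamma)\|A\|$. In the second case, take a late time $t_0$, and put $\bar S:=S(t_0)$ and $\tau:=\operatorname{tr}\bar S$. Here $S=AA^T$ may be singular. At time $t_0+t$, with $t\in[0,T]$, (12) gives

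$$S=\bar S_t+O(\gamma\tau),\qquad \ell=\ell[\bar S_t]+O(\gamma\tau),\qquad \tfrac{d}{dt}\|A\|^2=-2\gamma\langle C(\ell),\bar S_t\rangle+O(\gamma^2\tau).$$

By Lemma 1(i), there is $c_1>0$ with $\int_0^T\langle\rho^5C_\infty,\bar S_t\rangle\,dt\ge2c_1\tau$. Choose $\delta>0$ with $\delta T\sup_\ell\|C(\ell)-\rho^5C_\infty\|\le c_1$, and take the corresponding $\theta$ from the same lemma.

Suppose that $\tau\ge\tau_0:=4\rho^4/\theta$ and that $\gamma$ is small. Outside a set of times of measure $\delta T$, we have $s\ge\theta\tau/2\ge2\rho^4$, and so $C(\ell)=\rho^5C_\infty$. Integrating, we obtain
$$\|A(t_0+T)\|^2\le(1-c_1\gamma)\tau.$$
Also, $\|A\|^2$ grows by at most a factor of two over any late window of length $T$. Hence eventually $\|A\|^2\le4\tau_0$ and $\|R\|^2\le8\tau_0$. Fix a closed ball $\mathcal B$ that contains this region and a neighborhood of $\{AA^T=I,\ E=0\}$.

*Step 2: solutions that do not collapse converge in shape.* We say that a solution *collapses* if some unit vector $x$ satisfies $\|A(t)x\|\le\|E(t)x\|$ for all $t\ge0$. Consider a solution that does not collapse. By Lemma 4(i) and the compactness of the unit sphere, from some time on $\|Ex\|<\|Ax\|$ for all $x\neq0$. Thus eventually $A$ is invertible, $\Xi$ has operator norm less than one, and $R\in\mathcal B$.

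Put $\Delta:=S-I$ and $K:=C(\ell)+\hat N_{12}\Xi$. Equation (4) becomes

$$\dot\Delta=W^T\Delta+\Delta W-\gamma(KS+SK^T),$$
$$\dot\Xi=H\Xi-\Xi W^T-\gamma\big(\hat N_{21}+\hat N_{22}\Xi-\Xi K\big).$$

We have $\ell=\ell[S]+O(\|\Xi\|)$, so $\hat N$ and $K$ are $O(\|\Delta\|+\|\Xi\|)$. Take a late time $t_0$, and put $\bar S:=S(t_0)$, $d:=\|\Delta(t_0)\|$ and $\xi:=\|\Xi(t_0)\|$. Gronwall's inequality gives $\|\Delta\|+\|\Xi\|=O(d+\xi)$ on $[t_0,t_0+T]$. Consequently, at time $t_0+t$ with $t\in[0,T]$,

$$S=\bar S_t+O\big(\gamma(d+\xi)\big),\qquad \|\Xi\|\le e^{-\lambda t}\xi+O\big(\gamma(d+\xi)\big), \tag{13}$$

and therefore $K=C(\ell[\bar S_t])+O(\xi+\gamma d)$.

The function $V_0:=\operatorname{tr}S-\log\det S-m$ is nonnegative and satisfies $\dot V_0=-2\gamma\langle K,S-I\rangle$. By Lemma 1(ii) and Young's inequality, for small $\gamma$,

$$V_0(t_0+T)-V_0(t_0)=-2\gamma TJ(\bar S)+O\big(\gamma(\xi+\gamma d)(d+\xi)\big)\le-c_2\gamma d^2+O(\gamma\xi^2)$$

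with $c_2>0$. Squaring the second estimate in (13) gives, for small $\gamma$,
$$\|\Xi(t_0+T)\|^2\le e^{-\lambda T}\xi^2+O(\gamma^2d^2).$$
Hence $V:=V_0+\|\Xi\|^2$ satisfies

$$V(t_0+T)-V(t_0)\le-c_3\gamma(d^2+\xi^2),\qquad c_3>0. \tag{14}$$

Summing over consecutive windows shows that $(\Delta,\Xi)\to0$. Near zero, $V$ is bounded above and below by positive multiples of $\|\Delta\|^2+\|\Xi\|^2$, so the convergence is exponential. For solutions that start near $(I,0)$, the same estimates hold from $t_0=0$. This proves local exponential stability.

*Step 3: collapsing solutions form a null set.* Let $\mathcal C$ be the set of initial values $R(0)$ whose solutions collapse and stay in $\mathcal B$ for all $t\ge0$. This set is compact.

For such a solution, Lemma 4(ii) gives a unit vector $x$ with $\|A(t)x\|=O(e^{-\lambda t/2})$. Some column of $A(t)$ is then within $O(e^{-\lambda t/2})$ of the span of the others. By Fubini's theorem, the matrices with this property in a fixed ball form a set of measure $O(e^{-\lambda t/2})$ in $\mathbb R^{m\times m}$.

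Now fix $E(0)$ and consider the corresponding slice of $\mathcal C$. The map $R\mapsto\hat N(\ell)R$ is Lipschitz on $\mathcal B$. So Lemma 4(i) applies, with $t_0=0$ and $\epsilon=O(\gamma)$, to the difference of two distinct solutions from the slice:
$$\|A(0)-A'(0)\|\le e^{2\epsilon t}\|A(t)-A'(t)\|.$$
The slice is therefore the image of a set of measure $O(e^{-\lambda t/2})$ under a map with Lipschitz constant $e^{2\epsilon t}$. Its measure is $O(e^{(2m^2\epsilon-\lambda/2)t})$ for every $t$, and hence is zero when $\gamma$ is small.

By Fubini's theorem, $\mathcal C$ is null. By Step 1, every collapsing solution lies in $\mathcal C$ at some integer time. The flow maps are diffeomorphisms, so the collapsing initial conditions form a null set.

*Step 4: the limiting motion.* Along a solution that does not collapse, $N(\ell)P=N(\ell)(XA+ZE)$ decays exponentially. So does the derivative of $e^{-tW^T}A$. Thus $A(t)-e^{tW^T}U\to0$ exponentially for some matrix $U$, which is orthogonal because $S\to I$. It follows that $\dot b-U^Te^{tW}v\to0$ exponentially. Since
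$$P^*(t)=Xe^{tW^T}+\mathbf 1\Big(\int_0^te^{t'W}v\,dt'\Big)^T,$$
the splitting (3) gives $P(t)-P^*(t)U-\mathbf 1b_0^T\to0$ exponentially for some $b_0$. ∎

We can now state the main result.

**Theorem 2.** *Let $W$ be nonresonant and $v$ arbitrary. Choose any agent and any $\lceil m/2\rceil$ of its edges. Let $X$ be a generic shape satisfying Assumption 1. Then, for all but finitely many $h>h_0$, there is a law (6) with the following properties.*

1. *The weights of the chosen agent are smooth bounded functions of the lengths of the chosen edges. All other agents keep the constant weights of (2).*
2. *The shape is locally exponentially stable, and almost every solution converges exponentially to an isometric copy of the desired motion.*

*No law in the sense of Definition 2 stabilizes the shape with fewer measurements.*

*Proof.* By Lemmas 2 and 3, the Laplacians (8) can be chosen to satisfy (C1) and (C2). Apply Proposition 1 and Theorem 1(i). ∎

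For the remaining angular velocities, Theorem 1(ii) is sharp if the distances may be communicated.

**Theorem 3.** *Let $W$ be any skew-symmetric matrix, let $v$ be arbitrary, and suppose that $n>\nu(W)$. Let $X$ be a generic shape satisfying Assumption 1, and let $h>h_0$. Then some law (6), in which $m$ agents have access to the lengths of $\nu(W)$ edges, has property 2 of Theorem 2. This number of distances is the least possible among the laws of Theorem 1(ii).*

*Proof.* Let $k=\nu(W)$, and take $k$ edges of a spanning tree. Their vectors $z_r$ vary independently with $X$. Choose $m$ agents $i$ whose vectors $Y^T\mathbf e_i$ are linearly independent. By (1), every $m\times m$ matrix equals $Y^TNX$ for some Laplacian $N$ supported on the rows of these agents. We may thus take $C_r=z_rz_r^T$ and $C_\infty=I$, so that (C2) holds.

The operator $\Delta\mapsto W^T\Delta+\Delta W$ on complex symmetric matrices is diagonalizable, with imaginary eigenvalues $\mathrm i\omega$. Decomposing $\Delta=\sum_\omega\Delta^\omega$ accordingly, we have
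$$Q(\Delta)=\sum_\omega\sum_r|z_r^T\Delta^\omega z_r|^2.$$

Let $m_\alpha=m_{-\alpha}$ be the multiplicity of $\mathrm i\alpha$ as an eigenvalue of $W$. The eigenspace of the operator for $\mathrm i\omega$ has dimension $\frac12\big(\sum_\alpha m_\alpha m_{\alpha-\omega}+m_{\omega/2}\big)$, which equals $\nu(W)$ for $\omega=0$. For $\omega\ne0$,
$$\sum_\alpha m_\alpha^2-\sum_\alpha m_\alpha m_{\alpha-\omega}=\frac12\sum_\alpha(m_\alpha-m_{\alpha-\omega})^2\ge\max_\alpha m_\alpha,$$
because along each progression of step $\omega$ the integers $m_\alpha$ start and end at zero. Hence every eigenspace has dimension at most $k$.

A nonzero complex symmetric matrix $\Delta$ has $z^T\Delta z\ne0$ for some real $z$. For each eigenspace, we can therefore choose $z_1,\dots,z_k$ one at a time so that the functionals $\Delta\mapsto z_r^T\Delta z_r$ have no common nonzero root in it. The choices that fail form a proper algebraic set. There are finitely many eigenspaces, so (C1) holds for generic $X$. Apply Proposition 1 and Theorem 1(ii). ∎

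**Remark 1.** The spin is also what allows a single agent to do the work. Suppose that $W=0$ and fewer than $m$ agents add inputs to (2). Some $x\ne0$ is orthogonal to all their vectors $Y^T\mathbf e_i$. Then $x^TSx$ is constant whatever the inputs are, and the shape is not stabilized.

**Remark 2.** Under (2), an arbitrarily small weight error in the direction of a scaling motion makes the formation grow exponentially. Under the law of Theorem 2, the linearization at $(I,0)$ is Hurwitz. By the implicit function theorem, sufficiently small weight errors leave a nearby locally exponentially stable equilibrium of (4), along which all inter-agent distances are constant.

## VIII. An illustrative example

The mechanism can be checked by hand on the square with the complete graph considered in [3]. We scale it to have unit diagonals. Put $d_1:=p_1-p_3$, $d_2:=p_2-p_4$ and $w:=p_1-p_2+p_3-p_4$. For a spin $\omega\neq0$, one instance of (2) is
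$$\dot p_i=(-1)^ihw+\tfrac\omega2(p_{i-1}-p_{i+1}),$$
with indices modulo 4. Its limits are arbitrary parallelograms moving along ellipses.

Let agent 1 add the input $-\gamma\sigma d_1$, where $\sigma:=\|d_1\|^2-1$. Then
$$\dot d_1=-\omega d_2-\gamma\sigma d_1,\qquad \dot d_2=\omega d_1,\qquad \dot w=-4hw-\gamma\sigma d_1.$$
The first two equations form the planar Rayleigh oscillator known from the study of active particles [13]. The function
$$V=\|d_1\|^2+\|d_2\|^2-2\log\big|\det[d_1\ d_2]\big|$$
has compact sublevel sets and satisfies $\dot V=-2\gamma\sigma^2$.

If $\sigma\equiv0$, two differentiations give $d_1^Td_2=0$ and $\|d_2\|=1$. By LaSalle's principle, the diagonals become orthonormal, and then $w\to0$. So every initial configuration with linearly independent diagonals converges to a spinning square of the correct size. In this symmetric case, any $h,\gamma>0$ will do and no cutoff is needed.

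## IX. Discussion and future work

For generic shapes and nonresonant spins, exactly $\lceil m/2\rceil$ metric measurements separate the leaderless motions of [3] from rigid ones within the class of Definition 2, whatever the size of the team. Two ambiguities are unavoidable for laws of the form (6). Mirror images produce the same distances, and a team that starts in a hyperplane stays in it.

Several questions remain open. Our construction requires a small gain $\gamma$, and we have not estimated the best convergence rate. Theorem 3 shares the distances among $m$ agents, and we do not know whether this can always be avoided. Finally, Theorem 1 does not cover time-varying laws, which could change the axis of rotation to probe more directions with fewer edges.
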